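# Fixed Parameter Inductive Inference Is as Hard as Circuit Satisfiability under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the problem of deciding whether a Turing machine with at most $s$ states gives prescribed answers on $k$ words within prescribed deadlines. Wehar showed that the problem is in P for each fixed $k$ and noted that no algorithm is known to beat time $n^k$. We prove that time $O(n^{k-\varepsilon})$, for even one $k\ge 2$ and one $\varepsilon>0$, would give a randomized algorithm for circuit satisfiability that is exponentially faster than exhaustive search. This would refute the randomized Strong Exponential Time Hypothesis. If a machine is instead measured by the length of a program that quickly prints it, then the same lower bound holds and time $n^{k+o(1)}$ suffices. We also show that the problem with parameter $k$ is W[P]-complete under randomized reductions, and that with unbounded $k$ it is NP-complete under deterministic reductions. The main tool is a form of witness encryption that is unconditionally secure against real-time Turing machines.

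## 1 Introduction

**Definition 1.1.** A *triple* $(w,b,t)$ consists of a bit string, a bit, and a deadline written in unary. A machine *matches* the triple if it outputs $b$ on input $w$ within $t$ steps. For a finite set of triples, $\mathrm{opt}$ is the least number of states of a machine that matches all of them, or $\infty$ if there is none. The problem IIP asks, given the triples and $s$, whether $\mathrm{opt}\le s$. Its restriction to at most $k$ triples is $k$-IIP.

As in [23], a machine has a read-only input tape and one work tape. The work tape is two-way infinite and initially blank. Its alphabet is fixed and has $g\ge2$ symbols, including the blank. In one step a machine either halts with an output bit, or writes a symbol, changes state, and moves each head by at most one cell. We write $n$ for the length of an instance and put $\gamma=2g-1$. Constants may depend on $g$, and logarithms are to base 2.

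Wehar [23] showed that if $k$ triples can be matched at all, then $O(k\log n/\log\log n)$ states suffice. Exhaustive search therefore solves $k$-IIP in time $n^{O(k)}$. He pointed out that nothing faster than $n^k$ is known, although $O_k(\log n)$ nondeterministic bits bring the time down to a fixed polynomial. A lower bound for $k$-IIP would thus show that a little nondeterminism is useful. He also recorded the conjecture, with a reference to Blum [3], that IIP is NP-hard. We prove the following.

1. Under the randomized Strong Exponential Time Hypothesis (SETH), $k$-IIP cannot be solved in time $O(n^{k-\varepsilon})$ for any $k\ge2$ and $\varepsilon>0$. The weaker hypothesis for general circuits (see [17]) is enough. When size is measured in program bits, the exponent $k$ is also attained (Theorems 5.1 and 5.2).
2. IIP with parameter $k$ is W[P]-complete under randomized reductions. It stays hard when $\mathrm{opt}$ need only be approximated within a computable factor $o(k)$ (Theorem 5.3). For randomized algorithms we also obtain the converse of Wehar's observation. The problems $k$-IIP share one polynomial time bound exactly when the satisfiability problems for circuits with logarithmically many inputs do (Corollary 5.4). Such satisfiability problems are studied in [22].
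3. IIP is NP-complete under deterministic many-one reductions (Theorem 6.1).

The corresponding problem for DFAs is NP-hard [10], even to approximate [20, 5]. Ko [16] studied a version for time-bounded programs, and Hirahara [14] proved it NP-hard under randomized reductions by combining PCPs with secret sharing. These reductions output a growing number of examples, so they give no bound for fixed $k$. Huang, Ilango and Ren [15] proved hardness of conditional time-bounded Kolmogorov complexity, assuming subexponentially secure witness encryption [9].

We borrow the combination of PCPs and secret sharing from [14], and the use of witness encryption from [15]. The new point is that deadlines can replace the cryptographic assumption. A machine with little time left can reach only a small part of its work tape, as in the classical real-time lower bounds [13]. It is then in the position of an adversary in Maurer's bounded storage model [19].

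Section 2 constructs a random block whose last bit can be predicted from a satisfying assignment of a circuit, and cannot be predicted in real time if the circuit is unsatisfiable. Section 3 packs an assignment into an asymptotically optimal number of states. Section 4 turns many blocks into $k$ triples, and Section 5 draws the consequences. Section 6 gives the deterministic reduction and is independent of the rest.

## 2 Basic Construction

Let $C$ be a Boolean circuit with $m$ inputs and size $N\ge m$. We use the standard hardness of label cover, which follows from the PCP theorem [1, 2] and parallel repetition [21].

**Fact 2.1.** For every $\delta>0$ there are an integer $q$ and a polynomial-time algorithm with the following properties. The algorithm maps $C$ to a bipartite multigraph on a vertex set $X=U\cup V$, with a map $\pi_e:[q]\to[q]$ for each edge $e=(u,v)$. A labeling $\psi:X\to[q]$ *satisfies* $e$ if $\pi_e(\psi(u))=\psi(v)$. Put $\nu=|X|$.

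- (a) From a satisfying assignment of $C$, a labeling that satisfies all edges can be computed in polynomial time.
- (b) If $C$ is unsatisfiable, then every labeling satisfies at most a $\delta$ fraction of the edges.
- (c) We have $\nu\ge4q$, the number of edges is a power of two, and each vertex lies on at most a $4/\nu$ fraction of the edges.

Part (c) is a normalization. Start from a biregular instance (as in [6]) with soundness $\delta/2$. Replace each vertex of $U$ by $2q|V|$ copies, each vertex of $V$ by $2q|U|$ copies, and each edge by all edges between the copies of its ends. The result is regular, and choosing a random copy of each vertex shows that soundness is preserved. Then duplicate some edges once to reach a power of two. This at most doubles the fraction taken up by any set of edges.

We fix the constants
$$c_0=48\lceil\log g\rceil,\qquad L=32c_0,\qquad \delta=\frac1{4L^2},\qquad \lambda=2\lceil\log(64q)\rceil,$$
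where $q$ is given by Fact 2.1 for this $\delta$.

Let $Q\ge1$ be an integer. A *block* is generated from the following independent uniform choices:

- a *key* $R[i,x,a]\in\{0,1\}^\lambda$ for each index $(i,x,a)\in[Q]\times X\times[q]$;
- an edge $e_i=(u_i,v_i)$, a *mask* $\rho_i:[q]\to\{0,1\}$, and a bit $\sigma_i$ for each $i\in[Q]$;
- a *seed* $z[i,x,a]\in\{0,1\}^\lambda$ for each index with $x\in\{u_i,v_i\}$.

Let $Y[i,x,a]$ be the inner product of $R[i,x,a]$ and $z[i,x,a]$ modulo 2. Define
$$y[i,u_i,a]=Y[i,u_i,a]\oplus\rho_i(\pi_{e_i}(a)),\qquad y[i,v_i,b]=Y[i,v_i,b]\oplus\rho_i(b)\oplus\sigma_i .$$

Fix five distinct three-bit tags KEYS, SKIP, USE, TEST and STOP. The block is the concatenation of three parts.

1. The *table* has one record for each $(i,x)\in[Q]\times X$, in lexicographic order. The record consists of KEYS, the $q$ keys $R[i,x,\cdot]$, and the padding $0^{3\lambda}$.
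2. The *query* has one record for each $(i,x)$, in the reverse order, followed by TEST. If $x\notin\{u_i,v_i\}$, the record consists of SKIP and $0^{3\lambda}$. Otherwise it consists of USE, the $q$ pairs $(z[i,x,a],y[i,x,a])$, and $0^{3\lambda}$.
3. The *check bit* is $\sigma=\sigma_1\oplus\dots\oplus\sigma_Q$.

Since $\nu\ge4q$ and $\lambda\ge12$, the query and the check bit together have length
$$Q\nu(3\lambda+3)+2Qq(\lambda+1)+4\le5Q\nu\lambda.\tag{1}$$
The constant 5 does not depend on $q$. So while it reads the query, a machine can reach only enough work tape to hold a bounded number of the $q$ keys per vertex.

A *scanner* is a machine that moves its input head to the right at every step until it halts.

**Proposition 2.2.** Let $\psi$ satisfy all edges. Suppose that the work tape has $Q\nu$ consecutive fields of $2\lambda$ cells, that the first half of field $(i,x)$ holds $\psi(x)$ in binary, and that the work head is on the first cell of the first field. A scanner routine with a constant number of states can read a block so that it knows $\sigma$ when it arrives at the check bit. It leaves the labels and the work head as it found them.

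*Proof.* The routine reads each record, up to the padding, into its finite control. It moves the work head only during the padding.

On a KEYS record it crosses one field to the right, reads $\psi(x)$, and writes $R[i,x,\psi(x)]$ in the second half. On a SKIP or USE record it crosses one field to the left. On a USE record it also reads that field and adds $y[i,x,\psi(x)]\oplus Y[i,x,\psi(x)]$ to a parity bit. The two USE records for $i$ contribute
$$\rho_i(\pi_{e_i}(\psi(u_i)))\oplus\rho_i(\psi(v_i))\oplus\sigma_i=\sigma_i.$$
Hence the final parity is $\sigma$. The tags direct all movement, so the routine does not depend on $C$ or $Q$. ∎

**Proposition 2.3.** Suppose that $C$ is unsatisfiable, and put $S=c_0Q\nu\lambda/4$. Let $F$ be any function of the keys with at most $2^S$ values, and let $f$ be any function with values in $[-1,1]$. Then
$$\bigl|\mathbb E\,[(-1)^\sigma f(F(R),\text{query})]\bigr|\le2^{1-Q/4}.$$

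*Proof.* We split the possible tables into pieces on which a few keys are fixed and the others are hard to guess. This partition, and its use with inner products, come from lifting theorems in communication complexity [11, 12]. Put $\theta=2^{-\lambda/2}$.

Process each fiber of $F$ as follows, for as long as its remaining part $A$ has probability at least $2^{-2S}$. Choose an inclusion-maximal set $I$ of indices for which some value $\eta$ satisfies $\Pr_{R\in A}[R_I=\eta]\ge\theta^{|I|}$. The empty set qualifies, so $I$ exists. Remove the piece $P=\{R\in A:R_I=\eta\}$.

The probability of $P$ is at least $2^{-2S}\theta^{|I|}$ and at most $\theta^{2|I|}$. Hence $|I|\le4S/\lambda=c_0Q\nu$. By maximality, every set $J$ disjoint from $I$ and every value $\eta'$ satisfy
$$\Pr_{R\in P}[R_J=\eta']\le\theta^{|J|}.\tag{2}$$

The tables that lie in no piece have total probability at most $2^{-S}\le2^{-Q/4}$. It is therefore enough to prove the bound $2^{-Q/4}$ conditioned on one piece $P$. Note that $F$ is constant on $P$.

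Put $\Lambda_i(x)=\{a:(i,x,a)\in I\}$. Call an edge $e=(u,v)$ *closed for $i$* if $\pi_e(a)\in\Lambda_i(v)$ for some $a\in\Lambda_i(u)$, and *open for $i$* otherwise.

**Claim 2.1.** For at least $Q/2$ values of $i$, at least half of the edges are open for $i$.

*Proof.* At least $Q/2$ values of $i$ have $\sum_x|\Lambda_i(x)|\le2c_0\nu$. Fix one of them. At most $2c_0\nu/L=\nu/16$ vertices have $|\Lambda_i(x)|>L$. By Fact 2.1(c), they meet at most a quarter of the edges.

Label each vertex independently by a uniform element of $\Lambda_i(x)$, or arbitrarily if this set is empty. A closed edge that avoids the above vertices is satisfied with probability at least $L^{-2}$. By Fact 2.1(b), such edges form at most a $\delta L^2=1/4$ fraction. ∎

**Claim 2.2.** Condition also on $e_1,\dots,e_Q$, and let $O$ be the set of $i$ for which $e_i$ is open for $i$. Then the expectation has absolute value at most $(1/4)^{|O|}(17/16)^{(Q-|O|)/2}$.

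*Proof.* Let $K$ be the set of indices $(i,x,a)\notin I$ with $x\in\{u_i,v_i\}$. For $i\in O$ put
$$\Delta_i=\{(i,u_i,a):\pi_{e_i}(a)\in\Lambda_i(v_i)\}\ \cup\ \{(i,v_i,b):b\notin\Lambda_i(v_i)\}.$$
Because $e_i$ is open, $\Delta_i\subseteq K$.

For $i\in O$, let $\rho'_i$ be obtained from $\rho_i$ by adding $\sigma_i$ at the points of $\Lambda_i(v_i)$. These new masks are uniform and independent of the keys, the seeds and the bits $\sigma_i$. When the $y$'s are written in terms of $\rho'_i$, the bit $\sigma_i$ appears exactly at the indices in $\Delta_i$.

Fix the seeds, the masks $\rho'_i$ for $i\in O$, and both $\rho_i$ and $\sigma_i$ for $i\notin O$. The bits $Y$ with index in $I$ are now constants. So $f$ becomes a function $\varphi:\{0,1\}^K\to[-1,1]$ of the vector
$$Y_K\oplus\bigoplus_{i\in O}\sigma_i\mathbf 1_{\Delta_i}.$$

Expand $\varphi$ in characters, multiply by $(-1)^\sigma$, and average over $R\in P$ and over $\sigma_i$ for $i\in O$. Only the sets $J\subseteq K$ that meet every $\Delta_i$ in an odd number of indices survive. Call this family $\mathcal J$, and put $\beta_J=\mathbb E_{R\in P}(-1)^{\sum_{\xi\in J}Y[\xi]}$. By the Cauchy–Schwarz inequality and Parseval's identity, the average has absolute value
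$$\Bigl|\sum_{J\in\mathcal J}\widehat\varphi(J)\beta_J\Bigr|\le\Bigl(\sum_{J\in\mathcal J}\beta_J^2\Bigr)^{1/2}.$$

Now average over the seeds. For independent uniform $R,R'\in P$, inequality (2) gives $\mathbb E_z\beta_J^2=\Pr[R_J=R'_J]\le\theta^{|J|}$. The set $K$ has at most $2q$ indices for each $i$, and every $J\in\mathcal J$ contains at least one of them when $i\in O$. Therefore
$$\mathbb E_z\sum_{J\in\mathcal J}\beta_J^2\le\bigl((1+\theta)^{2q}-1\bigr)^{|O|}\,(1+\theta)^{2q(Q-|O|)}.$$
Since $(1+\theta)^{2q}\le e^{1/32}<17/16$, the claim follows from the concavity of the square root. ∎

The bound in Claim 2.2 is a product with one factor for each $i$, and the edges are independent. Every factor is at most $1.04$. For the values of $i$ in Claim 2.1, the factor has mean at most $0.65$. So the expectation conditioned on $P$ has absolute value at most $(0.65\cdot1.04)^{Q/2}\le2^{-Q/4}$. ∎

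## 3 Optimization for Fewer States

To obtain the exponent $k$, a machine must store a satisfying assignment with essentially no waste. We first bound how much information the states of a scanner can hold. Identify two scanners if, on every infinite bit string, they halt at the same step with the same output or both run forever.

**Proposition 3.1.** There is a positive integer constant $c_1$ such that the number of scanners with at most $s$ states is at most $2^{H(s)}$, where $H(s)=\gamma s\lceil\log s\rceil+c_1s$.

*Proof.* Discard the transitions on a blank input symbol, and then discard the states that cannot be reached in the transition graph. If $j$ states remain, then there are $2gj$ transitions, each with at most $3gj+2$ possibilities. The $(j-1)!$ ways to name the non-initial states give distinct tables, because all states are reachable. So the count is at most $\sum_{j\le s}(3gj+2)^{2gj}/(j-1)!$. Now use $j!\ge(j/e)^j$. ∎

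Next we show that this capacity can be used in full. Storing data in the targets of transitions goes back to Chaitin [4], and it is also the idea behind [23, Theorem 3.1]. Here we must read the transitions for both input bits in real time, so we let the input word direct the reading.

For $\mu\ge0$, let $r(\mu)$ be the least $r\ge2$ with $\gamma r\lfloor\log r\rfloor\ge\mu$. Put $\mathrm{cost}(\mu)=r(\mu)+c_2$, where $c_2$ is the number of states of the fixed controller described below. By the minimality of $r(\mu)$, for $s=\mathrm{cost}(\mu)$ and all $\alpha\ge1$ we have
$$s=O\Bigl(1+\frac{\mu}{\log(\mu+2)}\Bigr),\qquad H(\alpha s)\le\alpha\bigl(\mu+O(s\log(2\alpha))\bigr).\tag{3}$$

**Proposition 3.2.** Given $C$, $Q$ and $0\le d\le m$, one can compute a bit string, the *preamble*, in time $2^d(N+Q)^{O(1)}$ so that the following holds. If $C$ is satisfiable, then there is a scanner with $\mathrm{cost}(m-d)$ states that, after the preamble, checks any sequence of blocks. It outputs 1 at the step in which it reads an incorrect check bit. If it meets STOP in place of the next block, then it outputs 0 at the step in which it reads the last bit of that tag.

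*Proof.* The machine stores the first $m-d$ bits of a satisfying assignment and searches for the other $d$. Put $r=r(m-d)$. The machine consists of a fixed controller and data states $A_1,\dots,A_r$. Let $A_{r+1}$ be a designated state of the controller.

On the pair (input 0, work symbol blank), state $A_i$ moves the work head right and passes to $A_{i+1}$. On each of the other $\gamma$ pairs $(\beta,c)$, it writes a blank, moves the work head right, and passes to $A_{\phi(i,\beta,c)}$, where $\phi(i,\beta,c)\in[r]$. These $\gamma r$ targets encode the $m-d$ stored bits, with $\lfloor\log r\rfloor$ bits in each.

The preamble has three parts. During a long run of zeros the controller computes on its work tape, ignoring the input, and then waits for the next 1.

*Loading.* Let $\beta_1\cdots\beta_j$ encode $C,d,Q,r$. The preamble starts with $1\beta_11\beta_2\cdots1\beta_j0$, and the controller copies the encoding to its work tape.

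*Probing.* For each of the $\gamma r$ arguments $(i,\beta,c)$ of $\phi$, in a fixed order, the preamble contains
$$0^T\,1\,0^{i-1}\beta\,0^r.$$
Number the blank cells to the right of the controller's data $1,2,\dots$. During $0^T$ the controller writes $c$ in cell $i$ and parks its work head on cell 1. When it reads the 1, it enters $A_1$.

After $i-1$ further steps the machine is in $A_i$ and sees $(\beta,c)$. It jumps to $A_{\phi(i,\beta,c)}$. It then follows the chain over zeros and blanks, and reaches $A_{r+1}$ on cell $i+r+2-\phi(i,\beta,c)$. The controller marks this cell and measures its distance from the data. In this way it learns $\phi(i,\beta,c)$. It records the value and erases the mark. A suitable $T=(N+Q)^{O(1)}$ covers all the work before and between probes.

*Searching.* The preamble ends with $0^{T'}1$, where $T'=2^d(N+Q)^{O(1)}$. During this time the controller finishes the last probe and tries all completions of the stored bits until it finds one that satisfies $C$. It computes the labeling of Fact 2.1(a) and writes the fields required by Proposition 2.2.

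After the final 1, the controller runs the routine of Proposition 2.2 on each block and compares the result with the check bit. It halts as the statement requires. Its program is the same for all $C$, $Q$ and $d$. ∎

## 4 Reduction to $k$ Triples

**Theorem 4.1.** There is a randomized algorithm that takes $C$, integers $k\ge2$ and $0\le d\le m$, and a power of two $B$. It runs in time $(B+2^d)(N+k+\log B)^{O(1)}$ and outputs at most $k$ triples, in each of which the deadline equals the length of the word. The output satisfies the following.

- (i) If $C$ is satisfiable, then always $\mathrm{opt}\le\mathrm{cost}(m-d)$.
- (ii) If $C$ is unsatisfiable, then for every $s\ge1$,
$$\Pr[\mathrm{opt}\le s]\le5\cdot2^{H(s)}\,(3k/B)^{k-1}.$$

*Proof.* Put $Q=4+4\lceil\log(kB)\rceil$. Then the bound of Proposition 2.3 is at most $1/B$, and $2^Q\ge kB$.

Let $w$ consist of the preamble, $B$ independent blocks, and STOP. Let $\tau_p$ be the position of the check bit of block $p$. Let $w^{(p)}$ be the prefix of $w$ of length $\tau_p$ with its last bit flipped. Choose $p_1,\dots,p_{k-1}\in[B]$ independently and uniformly, and output
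$$(w,0,|w|)\qquad\text{and}\qquad(w^{(p_j)},1,\tau_{p_j})\quad\text{for }1\le j\le k-1.$$
The running time is as stated, and (i) follows from Proposition 3.2.

Now suppose that $C$ is unsatisfiable. We may assume $s\le kB$, since otherwise the bound in (ii) exceeds 1. Say that a scanner *wins* block $p$ if it outputs 1 on $w^{(p)}$ at step $\tau_p$ exactly.

**Claim 4.1.** A fixed scanner with at most $kB$ states wins all of the blocks $p_1,\dots,p_{k-1}$ with probability at most $5(3k/B)^{k-1}$.

*Proof.* Run the scanner on $w$. Condition on the first $p-1$ blocks, and suppose that it is still running after them. Let $h$ be the conditional probability that it halts during block $p$.

Take a *snapshot* at the end of the table of block $p$. It records the state and the cells within distance $5Q\nu\lambda$ of the work head, or else the fact that the scanner has halted. The snapshot is a function of the keys of this block, and its number of values is at most
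$$2^Qg^{10Q\nu\lambda+1}+1\le2^S.$$

For $\beta\in\{0,1\}$, let $o_\beta$ indicate that the scanner reaches the check bit and would output 1 at that step if it read $\beta$. By (1), both $o_0$ and $o_1$ are functions of the snapshot and the query. Proposition 2.3 gives
$$\mathbb E[o_{1-\sigma}-o_\sigma]=\mathbb E[(-1)^\sigma(o_1-o_0)]\le1/B.$$
Here $o_{1-\sigma}$ indicates a win, while $o_\sigma=1$ implies that the scanner halts on $w$ during this block. Hence the conditional probability of a win is at most $h+1/B$.

Let $W_p$ count the blocks among the first $p$ that the scanner wins and after which it is still running on $w$. Put $\Phi_p=2(3/2)^{W_p}$ if it is running after block $p$, and $\Phi_p=(3/2)^{W_p}$ otherwise. If it is running after block $p-1$, then the conditional expectation of $\Phi_p/\Phi_{p-1}$ is at most
$$1+\frac12\Bigl(h+\frac1B\Bigr)-\frac h2=1+\frac1{2B}.$$
If it has halted, then the ratio is 1. Since $\Phi_0\le2$, we get $\mathbb E\Phi_B\le2\sqrt e$.

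The total number $W$ of blocks won is at most $W_B+1$, so $\mathbb E(3/2)^W\le3\sqrt e<5$. Moreover,
$$W^{k-1}\le3^{k-1}(k-1)!\,e^{W/3}\le(3k)^{k-1}(3/2)^W.$$
The indices $p_j$ are independent of $w$. So the probability in the claim equals $\mathbb E(W/B)^{k-1}$, and the bound follows. ∎

It remains to handle machines that are not scanners. Suppose that $M$ matches the triples, and let $p=\max_jp_j$. Then $M$ moves its input head right in each of its first $\tau_p-1$ steps on $w$. Otherwise it would not read position $\tau_p$ within $\tau_p$ steps, and it would give the same output on $w$ and $w^{(p)}$.

Replace every input move in the table of $M$ by a move to the right. The resulting scanner has the same states and the same first $\tau_p-1$ steps on $w$. Hence it wins all of $p_1,\dots,p_{k-1}$. Claim 4.1 and a union bound over the scanners of Proposition 3.1 prove (ii). ∎

## 5 Complexity of the Fixed Parameter Problems

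The *$\alpha$-gap problem* is to distinguish $\mathrm{opt}\le s$ from $\mathrm{opt}>\alpha s$. For $\alpha=1$ it is IIP. We will apply Theorem 4.1 with $s=\mathrm{cost}(m-d)$ and
$$\log B=\lceil\log(3k)\rceil+\Bigl\lceil\frac{H(\alpha s)+6}{k-1}\Bigr\rceil.\tag{4}$$
A satisfiable circuit then always gives $\mathrm{opt}\le s$. An unsatisfiable one gives $\mathrm{opt}>\alpha s$ with probability at least $59/64$. By (3),
$$\log B\le\frac{\alpha}{k-1}\bigl(m-d+O(s\log(2\alpha))\bigr)+O(\log k).\tag{5}$$

Randomized algorithms below have bounded error. The *randomized circuit hypothesis* says that there is no $\varepsilon'>0$ for which circuit satisfiability has a randomized algorithm with running time $2^{(1-\varepsilon')m}N^{O(1)}$. Randomized SETH implies it, since CNF formulas are circuits.

**Theorem 5.1.** Assume the randomized circuit hypothesis. For all $k\ge2$ and $\varepsilon>0$, no randomized algorithm solves $k$-IIP in time $O(n^{k-\varepsilon})$. More generally, for rational $\alpha\ge1$, none solves the $\alpha$-gap problem on at most $k$ triples in time $O(n^{1+(k-1)/\alpha-\varepsilon})$.

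*Proof.* Put $\kappa=1+(k-1)/\alpha$ and $d=\lceil m/\kappa\rceil$. Then $m-d\le m(k-1)/(\alpha\kappa)$. By (3) and (5), $\log B\le m/\kappa+o(m)$. So the running time of the reduction and the length of its output are at most $2^{m/\kappa+o(m)}N^{O(1)}$.

An algorithm with running time $O(n^{\kappa-\varepsilon})$, repeated to reduce its error, would decide $C$ in time
$$2^{m\max(1,\kappa-\varepsilon)/\kappa+o(m)}N^{O(1)}.$$
Since $\kappa>1$, this contradicts the hypothesis. ∎

For the number of states, the upper bound from [23] is $n^{O(k)}$. The constant in that exponent comes from converting bits into states, and it disappears if we count bits directly. Fix a universal machine with polynomial simulation overhead. A program of length $\ell$ *describes* $M$ if it prints the full transition table of $M$ within $2^{\sqrt\ell}$ steps. Let $k$-IIP$_{\rm bits}$ ask, given at most $k$ triples and $\ell$, whether a program of length at most $\ell$ describes a matching machine.

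**Theorem 5.2.** For each $k\ge2$, the problem $k$-IIP$_{\rm bits}$ is solvable in deterministic time $n^{k+o(1)}$. Under the randomized circuit hypothesis, it is not solvable in randomized time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$.

*Proof.* The upper bound uses the tree from [23, Section 4]. Reject if two equal words have different labels. Otherwise append a blank to each word and form their trie. Cut each branch at the first node where all remaining words have the same label. There are at most $k-1$ branching nodes, and the parent of each leaf is one of them.

Consider the scanner that counts off the distance to the next branching node, reads the symbol there, and halts when it reaches a leaf. An exact delay of at most $n$ steps takes $O(\log n)$ states: use a fixed-width counter whose decrements all take the same time, and a chain of states for the remainder. On each word, this scanner halts as soon as the word has differed from all words with the opposite label. No correct machine can halt earlier. So this scanner matches the triples if any machine does.

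The scanner is determined by $O_k(1)$ bits and at most $k-1$ distances, and it can be printed from them in time polynomial in $\log n$. For large $n$ it therefore has a description of length $\ell^*=(k-1)\log n+O_k(\log\log n)$. If $\ell\ge\ell^*$, we test this one scanner. Otherwise we try all $n^{k-1+o(1)}$ shorter programs. Each takes time $n^{o(1)}$ to run, and its output takes time $n^{1+o(1)}$ to test.

For the lower bound take $d=\lceil m/k\rceil$. The scanner of Proposition 3.2 can be printed in polynomial time from its $m-d$ stored bits. For large $m$ it has a description of length $\ell=m-d+O(\log m)$. Replace $H(\alpha s)$ by $\ell+1$ in (4). Fewer than $2^{\ell+1}$ machines have descriptions of length at most $\ell$, and each has at most $2^{\sqrt\ell}\le B$ states. So the union bound after Claim 4.1 applies. Again $\log B\le m/k+o(m)$, and we conclude as in Theorem 5.1. ∎

We return to counting states. Recall two facts from [8]. The class W[P] consists of the problems decidable in time $f(k)n^{O(1)}$ with $f(k)\log n$ nondeterministic bits, for some computable $f$. Deciding whether a circuit has a satisfying assignment with exactly $j$ ones, with parameter $j$, is W[P]-complete.

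**Theorem 5.3.** IIP, parameterized by the number $k$ of triples, is in W[P]. It is W[P]-hard under randomized fixed parameter many-one reductions that never err on yes-instances. The same hardness holds for the $\alpha(k)$-gap problem, for every computable positive integer function $\alpha(k)=o(k)$.

*Proof.* By the construction in [23, Theorem 4.1], $\mathrm{opt}$ is either infinite or $O(k\log n/\log\log n)$. A machine of that size can be guessed with $O(k\log(2k)\log n)$ bits and tested in polynomial time. This proves membership.

For hardness, take a circuit $C_0$ of size $N_0$ and a weight $1\le j\le N_0$. Build a circuit $C$ of size $N_0^{O(1)}$ with $m=j\lceil\log N_0\rceil$ inputs. It checks that its input names $j$ distinct inputs of $C_0$, and that setting exactly these to 1 satisfies $C_0$.

Let $k$ be least with $j\alpha(k)\le k-1$. Apply the reduction with $d=0$ and $\alpha=\alpha(k)$. By (3) and (5),
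$$\log B=O\Bigl(\log N_0+\log k+\frac{\log N_0}{\log\log N_0}\log(2\alpha)\Bigr).$$
If $2\alpha\le\log N_0$, then $B\le(kN_0)^{O(1)}$. Otherwise $N_0$, and hence $B$, is bounded by a computable function of $j$. So the reduction runs in fixed parameter time. If some $p_i$ coincide, we restore exactly $k$ triples by adding copies of the triple for $w$ with later deadlines, which does not change $\mathrm{opt}$. ∎

The range $o(k)$ cannot be enlarged to a linear factor, because the gap problem with $\alpha=\max(1,\varepsilon k)$ is in P for each fixed $\varepsilon>0$. Indeed, if $\alpha s$ exceeds the bound from [23], then it suffices to test whether the triples can be matched at all. Otherwise $s=O_\varepsilon(\log n/\log\log n)$, and there are only polynomially many machines to try.

**Corollary 5.4.** The following are equivalent.

- (a) There is a constant $c$ such that $k$-IIP is in $\mathrm{BPTIME}(n^c)$ for every $k$.
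- (b) There is a constant $c$ such that, for every $j$, satisfiability of circuits of size $N$ with at most $j\log N$ inputs is in $\mathrm{BPTIME}(N^c)$.

*Proof.* Assume (a). Apply the reduction with $k=j+1$, $d=0$ and $\alpha=1$. By (3) and (5), it runs in time $(jN)^{O(1)}$ with an exponent that does not depend on $j$. This gives (b).

Assume (b). For fixed $k$ and large $n$, the verifier in Theorem 5.3 gives a circuit with $O_k(\log n)$ inputs. Its size lies between $n$ and a polynomial in $n$ whose degree does not depend on $k$. This gives (a). ∎

## 6 Deterministic Reduction for Many Triples

When the number of triples is unbounded, the snapshot argument needs no randomness. We combine it with graph products, which were used for DFAs in [5].

**Theorem 6.1.** IIP is NP-complete under deterministic polynomial-time many-one reductions. Moreover, for every integer $c\ge1$, distinguishing $\mathrm{opt}\le s$ from $\mathrm{opt}>s^c$ is NP-hard under such reductions.

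*Proof.* Membership in NP follows from the size bound in [23]. For hardness we use two known results about graphs with $N$ vertices and chromatic number $\chi$.

- For every $0<\varepsilon<1/2$, distinguishing $\chi\le N^\varepsilon$ from $\chi\ge N^{1-\varepsilon}$ is NP-hard under deterministic reductions [7, 24].
- There are nonnegative vertex weights of total at least $\chi/(1+\ln N)$ under which every independent set has weight at most 1. This is the bound of [18] on the fractional chromatic number, together with linear programming duality.

Put $c_3=7\lceil\log g\rceil$, $r=5c+c_3+3$ and $\varepsilon=1/r$. We may assume that $N$ is large. Write vertices and elements of $[r]$ with $b=\lceil\log N\rceil$ bits each.

Take every tuple $(v_1,\dots,v_r)$ of vertices, every $i\in[r]$, every edge $\{x,y\}$ with $x<y$ and $v_i\in\{x,y\}$, and every bit $\beta$. For each such choice include the word
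$$v_1\cdots v_r\;i\;x\;y\;\beta.$$
Its label is $\beta$ if $v_i=x$ and $1-\beta$ if $v_i=y$. Its deadline is its length. There are polynomially many triples. Put $s=N^5$.

Suppose that $\chi\le N^\varepsilon$, and fix an optimal coloring. A scanner can keep in its state the colors of the vertices $v_j$ read so far, together with the at most $3b$ bits read since the last of them. Since $x$ and $y$ have different colors, this tells it which of them is $v_i$. The number of states is at most $(r+1)\chi^r2^{3b+1}\le N^5$.

Suppose that $\chi\ge N^{1-\varepsilon}$, and let a machine with $s'$ states match the triples. Flipping the last bit of a word flips its label, so the machine must move right at every step before it halts. Assign to each tuple a snapshot, taken just after the tuple has been read. It consists of the state and the cells within distance $3b+1$ of the work head. A tuple of isolated vertices occurs in no word, and we give all such tuples one extra snapshot. There are at most $s'g^{6b+3}+1\le s'N^{c_3}$ snapshots.

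Two tuples with the same snapshot cannot have adjacent $i$th entries. If they did, then a common suffix naming $i$ and that edge would require different outputs. So the tuples with a given snapshot lie in a product of $r$ independent sets.

Weight each tuple by the product of the weights of its entries. The tuples with a given snapshot then have total weight at most 1. Summing over the snapshots gives
$$s'N^{c_3}\ge\Bigl(\frac{\chi}{1+\ln N}\Bigr)^r\ge N^{r-2}.$$
Hence $s'\ge N^{5c+1}>s^c$. ∎

## 7 Conclusion

We have shown that, under randomized reductions, inferring a machine from $k$ timed examples is as hard as general search with about $k\log n$ nondeterministic bits. The exponent has a simple accounting. The $k-1$ flipped positions would cost about $(k-1)\log n$ bits to memorize, so a machine gains by storing a slightly shorter part of a witness instead. It finds about $\log n$ further bits of the witness by search while it reads its input.

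Two questions remain. First, the reduction of Theorem 4.1 is randomized, and we do not know whether a deterministic fixed parameter algorithm for IIP would imply FPT = W[P]. Second, when size is measured in states, we have a conditional lower bound of $n^{k-o(1)}$ and an upper bound of $n^{O(k)}$. We do not know whether time $n^{k+o(1)}$ is achievable for that measure, as it is for program length.

### References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[2] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *J. ACM*, 45(1):70–122, 1998.

[3] M. Blum. Timed Inductive Inference. Unpublished, 2012. As cited in [23].

[4] G. J. Chaitin. On the length of programs for computing finite binary sequences. *J. ACM*, 13(4):547–569, 1966.

[5] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. *FOCS*, 2014.

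[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

[7] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 57(2):187–199, 1998.

[8] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[9] S. Garg, C. Gentry, A. Sahai, and B. Waters. Witness encryption and its applications. *STOC*, 2013.

[10] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

[11] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5):1835–1869, 2016.

[12] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[13] J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.*, 117:285–306, 1965.

[14] S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

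[15] Y. Huang, R. Ilango, and H. Ren. NP-hardness of approximating meta-complexity: a cryptographic approach. *STOC*, 2023.

[16] K.-I Ko. On the complexity of learning minimum time-bounded Turing machines. *SIAM J. Comput.*, 20(5):962–986, 1991.

[17] M. Lampis. Circuits and backdoors: five shades of the SETH. arXiv:2407.09683, 2024.

[18] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13(4):383–390, 1975.

[19] U. M. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *J. Cryptology*, 5(1):53–66, 1992.

[20] L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM*, 40(1):95–142, 1993.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[22] A. Z. Salamon and M. Wehar. Superlinear lower bounds based on ETH. arXiv:2008.06805, 2020.

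[23] M. Wehar. Fixed Parameter Inductive Inference. Manuscript, December 2013.

[24] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
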